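# Tight Worst Case Bounds for Serving Chunked Reward Ads With Few Switches and a Random Horizon

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A chunked reward ad pays only if it collects a prescribed number of clicks before the traffic runs out. Grabchak, Bhamidipati, Bhatt and Garg gave a policy that never leaves an unfinished ad and loses at most a factor $1+1/\alpha$ against the optimal policy. Here $\alpha$ is the smallest probability that an ad, shown alone, meets its goal. We determine how far this guarantee can be improved when, as in their model, the number of users may be random. As $\alpha\to0$, the best factor achievable without leaving an unfinished ad is $\Theta(\sqrt{\log(1/\alpha)})$, and a fixed order of the ads achieves it. More generally, we construct instances on which every policy that leaves an unfinished ad at most $s$ times loses a factor $\Omega(\sqrt{\log(1/\alpha)/(s+1)})$. We match this bound within a constant factor for all $s$ up to order $\log(1/\alpha)/(\log\log(1/\alpha))^2$.

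**Categories and Subject Descriptors:** F.2.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Algorithms, Theory

**Keywords:** Chunked Rewards, Stochastic Knapsack, Preemption, Lower Bounds

## 1. INTRODUCTION

How much revenue does a publisher give up by finishing each ad campaign before starting the next? In the chunked reward model of Grabchak et al. [5], one ad is shown to each user, and an advertiser pays only when its click goal is met. What chiefly separates this model from the stochastic knapsack problem of Dean et al. [3] is that the publisher may *switch* away from an unfinished ad.

Yet none of the policies with a worst case approximation bound in [5] ever switches. Their bounds against the optimal policy depend on $\alpha$, the smallest probability that an ad meets its goal when it receives all of the traffic. The best of these bounds is $1+1/\alpha$. It is natural to ask whether the dependence on $\alpha$ comes from the analysis, from the particular policies, or from the refusal to switch.

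Write $L=\ln(1/\alpha)$. Our contributions are as follows.

1. We construct instances with a random horizon on which every policy making at most $s$ switches loses a factor $\Omega(\sqrt{L/(s+1)})$. The policy may be adaptive, randomized and computationally unbounded. In particular, a constant factor guarantee requires $\Omega(L)$ switches.

2. We show that, on every instance, a fixed order or a fixed timetable with at most $s$ switches loses only $O(\sqrt{L/(s+1)}+\ln(L+2))$. The lower bound is therefore tight whenever $s+1\le L/\ln^2(L+2)$. For $s=0$ and small $\alpha$, the factor $1+1/\alpha$ improves to order $\sqrt{\log(1/\alpha)}$ and no further.

3. We observe that the modified greedy policies of [5] can lose a factor of order $1/\alpha$, so the improvement requires different policies.

These results concern growth rates, and we have not optimized the constants. For $\alpha\ge1/2$, the factors 3 and 4 in [5] are smaller than ours.

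Section 2 defines the problem and Section 3 reviews earlier work. The lower bounds are in Section 4 and the upper bound is in Section 5. Section 6 discusses computation, and Section 7 concludes.

## 2. FORMAL SETUP

We refer to the $k$ ads as arms. Arm $i$ has a success probability $p_i\in(0,1]$, an integer goal $n_i\ge1$, and a reward $r_i>0$. Its successive pulls have independent Bernoulli($p_i$) outcomes $\delta_{i,1},\delta_{i,2},\dots$. Let $W_i$ be the number of pulls it needs for $n_i$ successes, and put
$$\mu_i=\mathrm EW_i=n_i/p_i,\qquad F_i(t)=P(W_i\le t).$$
The horizon $T$ is a random positive integer. The arms and $T$ are mutually independent.

In round $t$, a policy $\pi$ chooses an arm $\theta_t$ using the earlier outcomes and its own randomness. It knows all of the parameters and the distribution of $T$, but not the value of $T$. We may thus let it run forever, independently of $T$. Let $C_i\le\infty$ be the round in which arm $i$ reaches its goal. The expected reward is
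$$\mathrm ER(\pi)=\sum_i r_iP(C_i\le T).$$

A *switch* occurs after round $t$ if $\theta_{t+1}\ne\theta_t$ although arm $\theta_t$ has not reached its goal. Let $\Pi$ be the class of all policies, and let $\Pi_s$ contain those that always make at most $s$ switches. Two kinds of simple policies will be used.

- A *fixed order* pulls each arm on a list until its goal is reached, and then moves to the next. It belongs to $\Pi_0$. A partial list may be completed arbitrarily.
- A *timetable* divides time in advance into segments and pulls one prescribed arm in each. With at most $s+1$ segments, it belongs to $\Pi_s$.

For $\alpha\in(0,1)$, an *$\alpha$-instance* is one with $P(W_i\le T)\ge\alpha$ for all $i$. We study
$$\Gamma(\alpha,s)=\sup_{\alpha\text{-instances}}\ \frac{\sup_{\pi\in\Pi}\mathrm ER(\pi)}{\sup_{\pi\in\Pi_s}\mathrm ER(\pi)}.$$
Throughout, $L=\ln(1/\alpha)$, $r_{\max}=\max_ir_i$, and $\mathrm E[X;G]=\mathrm E[X1_G]$.

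## 3. RELATED WORK AND BACKGROUND

Theorem 2 of [5] gives $\Gamma(\alpha,0)\le1+1/\alpha$. We know of no later improvement in the dependence on $\alpha$, and of no published lower bound that grows as $\alpha\to0$. When every goal is 1, a fixed order is optimal, as [5] deduces from Derman et al. [4]. Later work on group-buying ads studies bidding [1] and slot allocation [7].

For known $T$, Dean et al. [3] show that a fixed order is within a factor 4 of the best policy in $\Pi_0$. Barak and Talgam-Cohen [2] limit the number of observations that a policy may make. In both papers, the benchmark policy never interrupts an item.

The closest lower bounds are those of Gupta et al. [6, Appendix A]. They show that cancellation has unbounded benefit for general size distributions, and that resuming an arm has unbounded benefit for general Markov chains. Their examples use specially designed distributions and chains, whereas a chunked reward arm can only count Bernoulli successes. The constant factor algorithms for Markovian bandits in [6] and in Ma [8] apply to chunked rewards with a known horizon given in unary. They place no limit on switching. Section 5.2 borrows from [6] the idea of ordering items by independently sampled deadlines.

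We will also use the following standard fact. It follows from linear programming duality and the total unimodularity of interval matrices [9, Chapter 19].

**THEOREM 1.** *Consider finitely many intervals of integers with nonnegative weights. Suppose that every pairwise disjoint subfamily has total weight at most $w$. Then there are numbers $y_b\ge0$ with $\sum_by_b\le w$ such that each interval $I$ has weight at most $\sum_{b\in I}y_b$.*

## 4. LOWER BOUNDS FOR CHUNKED REWARDS

### 4.1 Modified Greedy Policies May Lose a Factor of Order $1/\alpha$

In [5], policy $\gamma_0$ pulls only the arm maximizing $r_iP(W_i\le T)$. Policies $\gamma_1,\gamma_2,\gamma_4$ are the fixed orders by decreasing
$$\frac{r_i}{\mu_i},\qquad \frac{r_iP(W_i\le T)}{\mu_i},\qquad \frac{r_iP(W_i\le T)}{\mathrm E[W_i\wedge T]},$$
respectively. Each modified greedy policy chooses between $\gamma_0$ and one of these three. In the following two $\alpha$-instances, every $p_i$ is 1 and $t$ is large.

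First, let $T=t+1$ with probability $\alpha$, and $T=t$ otherwise. Take one arm with goal $t+1$ and reward $t+2$, and $t$ arms with goal and reward 1. Both $\gamma_0$ and $\gamma_1$ earn $\alpha(t+2)$, while the short arms would earn $t$.

Second, let $T=2t$ with probability $\alpha$, and $T=1$ otherwise. Take $2t$ arms with goal and reward 1, and $t$ arms with goal 2 and reward $1/\alpha$. Each of $\gamma_0,\gamma_2,\gamma_4$ earns at most $1+2\alpha t$, while the arms with goal 2 would earn $t$.

Hence every modified greedy policy of [5] has a worst case factor of at least $1/(2\alpha)$.

### 4.2 Every Policy With Few Switches May Be Arbitrarily Bad

**THEOREM 2.** *For all integers $m\ge1$ and $s\ge0$, there is an instance with $m(s+1)$ arms, goals at most $m$, and a finitely supported random horizon, such that $\min_iP(W_i\le T)\ge e^{-9(s+1)m^2}$ and*
$$\sup_{\pi\in\Pi}\mathrm ER(\pi)\ge\frac{m(s+1)}{8e},\qquad \sup_{\pi\in\Pi_s}\mathrm ER(\pi)\le14(s+1).$$
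*Consequently, for all $\alpha\in(0,1)$ and $s\ge0$,*
$$\Gamma(\alpha,s)\ge\frac1{1000}\sqrt{\frac{L}{s+1}}. \tag{1}$$

The idea is that an unlikely arm with goal $n$ finishes by round $t$ with probability roughly proportional to $t^n$. Give the horizon $4^j$ the discrete lognormal weight $2^{-j^2}$. The product $4^{jn}2^{-j^2}$ peaks at $j=n$, so each goal draws its value from a different time scale. A policy that switches can serve every scale, while one that does not is usually stuck on its first arm. We place $s+1$ copies of this construction one after another.

PROOF. *The instance.* Put $\lambda=2^{-4m^2}$ and $\Lambda=m!\,2^{7m^2}$. For $1\le g\le s+1$ and $1\le j\le m$, let
$$\tau_{g,j}=\Lambda^g4^j,\qquad w_{g,j}=P(T=\tau_{g,j})=\kappa\lambda^g2^{-j^2},$$
where $\kappa\ge1$ is the normalizing constant. For $1\le n\le m$, arm $(g,n)$ has goal $n$, and its success probability and reward are
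$$p_g=\frac1{2\tau_{g,m}},\qquad r_{g,n}=\frac{n!}{w_{g,n}\,(p_g\tau_{g,n})^n}.$$
The arms and horizons with first index $g$ form *group $g$*. Since $n!/(p_g\tau_{g,n})^n\le(2n\,4^{m-n})^n\le4^{m^2}$, we have
$$r_{g,n}\le\frac{2^{3m^2}}{\kappa\lambda^g}. \tag{2}$$

*A policy that switches freely.* The *window* of arm $(g,n)$ consists of the rounds
$$\frac{\tau_{g,n}}{4n}<t\le\frac{\tau_{g,n}}{2n}.$$
The endpoints are integers. The windows of a group are disjoint and occur in order of $n$. Those of group $g+1$ come after round $\tau_{g,m}$.

Pull each arm during its window. At the first success in a window of group $g$, stay with that arm through round $\tau_{g,m}$ and skip the group's remaining windows. In all other rounds, pull any arm and ignore the outcome.

Write $\tau=\tau_{g,n}$ and $p=p_g$. Arm $(g,n)$ finishes by round $\tau$ if the earlier windows of its group have no success, its own window has exactly one, and the subsequent rounds through $\tau$ have exactly $n-1$. This has probability at least
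$$(1-p)^\tau p^n\,\frac{\tau}{4n}\binom{\tau-\tau/(2n)}{n-1}\ge\frac12\,p^n\,\frac{\tau}{4n}\cdot\frac{\tau^{n-1}}{e\,(n-1)!}=\frac{(p\tau)^n}{8e\,n!}.$$
Here we used $p\tau\le1/2$, $n\le\tau/(2n)$, and $(1-1/n)^{n-1}\ge1/e$.

Thus every arm contributes at least $1/(8e)$ to the expected reward, as required. In particular $r_iP(W_i\le T)\ge1/(8e)$, so Eq. (2) gives
$$P(W_i\le T)\ge2^{-5-3m^2}\lambda^{s+1}\ge2^{-12(s+1)m^2}\ge e^{-9(s+1)m^2}.$$

*Policies in $\Pi_s$.* Fix such a policy and an arm $i=(g,n)$. By Eq. (2), the horizons of later groups contribute at most
$$2^{3m^2}\sum_{d\ge1}\lambda^d\le2^{1-m^2}\le\frac1m$$
to the expected reward from this arm. At a horizon $\tau$ of group $g-d$, we have $F_i(\tau)\le p_g\tau\le\Lambda^{-d}/2$. The earlier groups therefore contribute at most
$$2^{3m^2}\cdot\frac12\sum_{d\ge1}(\lambda\Lambda)^{-d}\le\frac{2^{3m^2}}{\lambda\Lambda}\le\frac1m.$$
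Over all arms, these contributions total at most $2(s+1)$.

Let $S_i$ be the event that arm $i$ is pulled at least once by round $\tau_{g,m}$. The time of the first pull does not depend on the arm's own outcomes, so $S_i$ is independent of $(W_i,T)$. Since $F_i(t)\le(p_gt)^n/n!$, the horizons of the arm's own group contribute at most
$$P(S_i)\sum_jw_{g,j}\,r_{g,n}\frac{(p_g\tau_{g,j})^n}{n!}=P(S_i)\sum_j2^{-(j-n)^2}\le3P(S_i).$$

Let $V=\sum_iP(S_i)$. If $S_i$ occurs, then at least one of the following holds:

- Arm $i$ is pulled in round $\tau_{g,m}$. This accounts for at most one arm per group.
- The policy has switched away from arm $i$. This accounts for at most $s$ arms in all.
- Arm $i$ has finished by round $\tau_{g,m}$. This has probability at most $P(S_i)F_i(\tau_{g,m})\le P(S_i)/2$.

Hence $V\le(s+1)+s+V/2$, and $V\le4(s+1)$. The expected reward is at most $3V+2(s+1)\le14(s+1)$.

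Finally, let $x=\sqrt{L/(s+1)}$. If $x\le1000$, Eq. (1) follows from $\Gamma\ge1$. Otherwise take $m=\lfloor x/3\rfloor$, which gives an $\alpha$-instance with ratio at least $m/(112e)\ge x/1000$. □

For $s=0$, all $k=m$ arms have the same success probability, and the loss is $\Omega(k)$. This is the largest possible order in $k$, since $\gamma_0$ never loses more than a factor $k$.

## 5. POLICIES WITH WORST CASE PERFORMANCE BOUNDS

Let $A$ be the supremum of the expected reward over all fixed orders and all timetables with at most $s+1$ segments.

**THEOREM 3.** *There is an absolute constant $c$ such that, for every $\alpha\in(0,1)$, every $s\ge0$, and every $\alpha$-instance,*
$$\sup_{\pi\in\Pi}\mathrm ER(\pi)\le c\left(\sqrt{\frac L{s+1}}+\ln(L+2)\right)A.$$

Together with Theorem 2, this gives
$$\Gamma(\alpha,s)=\Theta\left(\sqrt{\frac{L}{s+1}}\right)\quad\text{whenever}\quad s+1\le\frac{L}{\ln^2(L+2)},$$
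and $\Gamma(\alpha,0)=\Theta(\sqrt L)$ for all $\alpha\le1/2$. A timetable with one segment is no better than a fixed order that starts with the same arm. Thus fixed orders suffice when $s=0$.

The proof occupies the rest of this section. Starting with the arm of largest reward shows that
$$\alpha r_{\max}\le A. \tag{3}$$
Set
$$K=\sqrt{\frac L{s+1}},\quad N=\lceil L\rceil+1,\quad B=8N,\quad J=\left\lceil\frac{K+1}{\ln B}\right\rceil,\quad M=B^{J+2}.$$
Then $N\ge2$, $K\le N$, and $\ln M=O(K+\ln(L+2))$.

Fix any policy $\pi$. A pair $(i,\tau)$ contributes $r_iP(T=\tau)P(C_i\le\tau)$ to $\mathrm ER(\pi)$. Borrowing three labels from [5], with different thresholds, we call the pair

- *easy* if $\tau\ge8\mu_i$,
- *medium* if $\mu_i/M<\tau<8\mu_i$,
- *difficult* if $\tau\le\mu_i/M$.

We will show that each class contributes $O(A\ln M)$.

### 5.1 Bounds for a Single Arm

Fix an arm and drop its subscript. Condition on the outcomes of the other arms and on the randomness of the policy. The arm is then pulled in rounds $t_1<t_2<\cdots$, where $t_j$ is a function of $\delta_1,\dots,\delta_{j-1}$. We set $t_j=\infty$ if there is no $j$th pull. Call any such sequence a *schedule*. Its completion time is $C=t_W$.

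The bounds below hold for all schedules, so by averaging they also hold under $\pi$. First, counting the expected number of successes by round $u$ gives
$$\mu P(C\le u)\le\mathrm E\,\#\{j:t_j\le u\}. \tag{4}$$
The next lemma is much stronger when the goal is unlikely to be met.

**LEMMA 4.** *For every schedule and every integer $0\le u\le8\mu$,*
$$P(C\le u)\le16F(u)\,\mathrm E\sum_{j:\,t_j\le u}\frac1{t_j}.$$

PROOF. If $F(u)>1/2$, use Eq. (4) and $1/\mu\le8/t_j$. If $F(u)=0$, there is nothing to prove. So assume $0<F(u)\le1/2$, which forces $p<1$.

Let $Q_a(v)=P(\mathrm{Bin}(v,p)<a)$. For $a,v\ge1$, let $h_a(v)=1-Q_a(v)/Q_a(v-1)$ be the negative binomial hazard rate. It is zero for $v<a$, and otherwise
$$\frac p{h_a(v)}=\sum_{j=0}^{a-1}\ \prod_{l=1}^{j}\frac{(a-l)(1-p)}{(v-a+l)\,p}.$$
Hence $h_a(v)$ is nondecreasing in $v$ and nonincreasing in $a$.

Let $a_t\ge0$ be the number of successes still missing after round $t$, and define
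$$Z_t=\frac{Q_{a_t}(u-t)}{Q_n(u-t)}\in[0,1].$$
Then $Z_0=1$ and $Z_u=1_{[C>u]}$. Put $v=u-t+1$. If the arm is not pulled in round $t$, monotonicity of $h_a(v)$ in $a$ gives $Z_t\ge Z_{t-1}$. If it is pulled, the conditional expectation of $Z_t$ is
$$\frac{Q_{a_{t-1}}(v)}{Q_n(v-1)}=Z_{t-1}\bigl(1-h_n(v)\bigr)\ge Z_{t-1}-h_n(v).$$
Summing over the rounds,
$$P(C\le u)\le\mathrm E\sum_{j:\,t_j\le u}h_n(u-t_j+1).$$
Finally, for $1\le t\le u$, monotonicity in $v$ gives
$$t\,h_n(u-t+1)\le\sum_{v=1}^uh_n(v)\le\frac{F(u)}{1-F(u)}\le2F(u).\qquad\square$$

The following lemma says that a short trial of an arm cannot predict a rare success well.

**LEMMA 5.** *Let $\sigma\le m$ be a stopping time for $\delta_1,\delta_2,\dots$. Let $G$ be an event determined by this sequence and invariant under permutations of its first $u\ge1$ terms. Then*
$$\mathrm E[\sigma;G]\le\left(4P(G)+e^{1-u/(2m)}\right)\mathrm E\sigma.$$

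PROOF. We may assume $\sigma\ge1$. Applying the stopping rule repeatedly cuts the sequence into independent, identically distributed blocks, with lengths $\sigma^{(1)}=\sigma,\sigma^{(2)},\dots$. Let $\nu=\lceil u/(4\mathrm E\sigma)\rceil$, and let $S$ be the event $\sigma^{(1)}+\dots+\sigma^{(\nu)}\le u$.

Permuting the first $\nu$ blocks preserves both the distribution of the sequence and the event $G\cap S$. Therefore
$$\mathrm E[\sigma;G\cap S]=\frac1\nu\,\mathrm E\left[\sigma^{(1)}+\dots+\sigma^{(\nu)};G\cap S\right]\le\frac u\nu P(G)\le4P(G)\,\mathrm E\sigma.$$

Outside $S$, we have $\sigma^{(2)}+\dots+\sigma^{(\nu)}>u-m$, and this event is independent of $\sigma$. Since $\mathrm Ee^{\sigma/m}\le1+2\mathrm E\sigma/m$, its probability is at most
$$\exp\left(-\frac{u-m}m+\frac{2(\nu-1)\mathrm E\sigma}m\right)\le e^{1-u/(2m)}.\qquad\square$$

### 5.2 Easy Pairs

Let $D_i$ be the largest power of two not exceeding $\max(C_i,8\mu_i)$, with $D_i=\infty$ if $C_i=\infty$. The easy pairs contribute at most $\sum_ir_iP(D_i\le T)$. By the definition and Eq. (4),
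$$D_i\ge4\mu_i,\qquad\sum_j\mu_jP(D_j\le d)\le2d\quad\text{for every power of two }d. \tag{5}$$

Draw independent variables $D_i'$ with the distributions of the $D_i$. Keep each arm with finite $D'_i$ independently with probability $1/8$, and list the kept arms by increasing $D_i'$.

Given that arm $i$ is kept and $D_i'=d$, its expected completion time is at most $\mu_i+2d/8\le d/2$. It therefore finishes by round $d$ with probability at least $1/2$. This random order earns at least $\frac1{16}\sum_ir_iP(D_i\le T)$, so the easy pairs contribute at most $16A$.

### 5.3 Medium Pairs

Let $I_i$ be the set of medium horizons for arm $i$. Put
$$H=\lceil\log_2(64MN)\rceil,\qquad b_i=\lceil\log_2(8\mu_i)\rceil,\qquad a_i=\max(1,b_i-H).$$
For $b\ge1$, let $d_b=\lfloor2^{b-2}\rfloor$, so that $d_1=0$. Define
$$v_{i,b}=r_iP(d_b+W_i\le T,\ T\in I_i).$$
This is the medium reward of arm $i$ when it is pulled without interruption after a delay of $d_b$ rounds.

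*Step 1: Prices for the time scales.* For $1\le b\le b_i$, give the interval $\{b,\dots,b_i\}$ the weight $v_{i,b}$. A pairwise disjoint family uses each arm at most once. List its arms from left to right.

The predecessors of an interval starting at $b$ have distinct right endpoints below $b$, so their means sum to at most $2^{b-3}$. With probability at least $1/2$, they finish within $d_b$ rounds. The order thus earns at least half of the weight of the family. By Theorem 1, there are $y_b\ge0$ with
$$\sum_by_b\le2A,\qquad v_{i,b}\le\sum_{b'=b}^{b_i}y_{b'}. \tag{6}$$

Let $\sigma_{i,b}$ be the number of times that $\pi$ pulls arm $i$ in the first $2^b$ rounds, and put $x_{i,b}=2^{-b}\mathrm E\sigma_{i,b}$. Then $\sum_ix_{i,b}=1$. Define
$$X_i=\sum_{b=a_i}^{b_i}x_{i,b},\qquad Y_i=\sum_{b=a_i}^{b_i}y_b.$$
Since $b_i-a_i\le H$,
$$\sum_iX_iY_i\le\sum_by_b\sum_{b':\,|b'-b|\le H}\ \sum_ix_{i,b'}\le2(2H+1)A. \tag{7}$$

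If $a_i=1$, then $\mathrm E\sum_{t_j\le\tau}1/t_j\le2X_i$ for all $\tau\in I_i$. By Lemma 4 and Eq. (6), the medium pairs of this arm contribute at most $32X_iv_{i,1}\le32X_iY_i$.

In Steps 2–4, fix an arm with $a=a_i\ge2$, and drop its subscript where convenient. Every $\tau\in I_i$ satisfies
$$\tau>\frac{2^{b_i}}{16M}\ge4N2^a. \tag{8}$$

*Step 2: Splitting by the time to spare.* Set $\beta_0=0$. Recursively, let $\beta_j$ minimize $x_b$ over $\beta_{j-1}<b\le a$, stopping when $\beta_\ell=a$. Then $x_{\beta_1}\le\dots\le x_{\beta_\ell}$.

Fix $\tau\in I_i$ and partition $\{W\le\tau\}$ into the events
$$G_j=\{d_{\beta_{j-1}+1}\le\tau-W<d_{\beta_j+1}\}\quad(j<\ell),\qquad G_\ell=\{d_{\beta_{\ell-1}+1}\le\tau-W\}.$$
By Eq. (8), each is invariant under permutations of the first $\lceil\tau/2\rceil$ outcomes of the arm.

Suppose that $C\le\tau$ and $G_j$ occurs for some $j<\ell$. Write $b=\beta_j$. Of the first $C$ rounds, only $C-W<2^{b-1}$ go to other arms. Also $C\ge W>\tau-2^{b-1}\ge2^b$. Hence $\sigma_b\ge2^{b-1}$. It follows that
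$$P(C\le\tau)\le\sum_{j=1}^{\ell}P\left(G_j,\ \sigma_{\beta_j}\ge2^{\beta_j-1}\right)+P\left(C\le\tau,\ \sigma_a<2^{a-1}\right). \tag{9}$$

*Step 3: The arm gets many early pulls.* For a schedule, $\sigma_b$ is a stopping time, because $\{\sigma_b\le l\}=\{t_{l+1}>2^b\}$. By Markov's inequality and Lemma 5, the $j$th term of the sum in Eq. (9) is at most
$$8x_{\beta_j}P(G_j)+2x_{\beta_j}\exp\left(1-\tau/2^{\beta_j+2}\right). \tag{10}$$
We call the second summand the error term and return to it in Step 5.

Let $z_j=r_i\sum_{\tau\in I_i}P(T=\tau)P(G_j)$, remembering that $G_j$ depends on $\tau$. Then $z_j+\dots+z_\ell=v_{i,\beta_{j-1}+1}$. With $x_0=0$, summation by parts and Eq. (6) give
$$\sum_jx_{\beta_j}z_j=\sum_j\left(x_{\beta_j}-x_{\beta_{j-1}}\right)v_{i,\beta_{j-1}+1}\le\sum_{b\le a}x_by_b+x_a\sum_{b=a+1}^{b_i}y_b.$$
Indeed, after substituting Eq. (6), the coefficient of $y_b$ for $\beta_{j-1}<b\le\beta_j$ is $x_{\beta_j}\le x_b$. Thus the first summands in Eq. (10) contribute at most
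$$8\sum_bx_{i,b}y_b+8X_iY_i.$$

*Step 4: The arm gets few early pulls.* Put $m=2^{a-1}$, so that $d_a=m/2$. Consider the new schedule
$$t_j'=\max(t_j,m+j)-m/2.$$
Suppose that $C\le\tau$ and $\sigma_a<m$. Then $t_m>2m$. If $W\ge m$, this gives $m+W<t_W\le\tau$. If $W<m$, then $m+W<2m\le\tau$. In both cases $t'_W\le\tau-d_a$.

On every run, $t'_j\le\tau-d_a$ implies $t_j\le\tau\le2^{b_i}$. If $b\ge a$ is the least integer with $t_j\le2^b$, then $t'_j\ge\max(t_j,m)/2\ge2^{b-2}$. Lemma 4, applied to the new schedule, therefore gives
$$P(C\le\tau,\ \sigma_a<m)\le64F_i(\tau-d_a)X_i.$$
The last term of Eq. (9) thus contributes at most $64X_iv_{i,a}\le64X_iY_i$.

*Step 5: Summing over the arms.* Fix $\tau$. By Eq. (8), error terms arise only for scales $b$ with $\tau/2^{b+2}\ge N$. Each arm uses each scale at most once, and $\sum_ix_{i,b}=1$. The error terms, weighted by the rewards, therefore sum to at most
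$$2r_{\max}\sum_{l\ge0}e^{1-2^lN}\le4e^{1-N}r_{\max}\le4A,$$
by Eq. (3). Combining the steps with Eqs. (6) and (7), the medium pairs contribute at most
$$8\sum_by_b+72\sum_iX_iY_i+4A=O(HA)=O(A\ln M).$$

### 5.4 Difficult Pairs

For $1\le t\le\tau$, define
$$\varphi_i(\tau)=r_ip_i^{n_i}\binom\tau{n_i},\qquad\psi_i(\tau,t)=r_ip_i^{n_i}\binom{\tau-t}{n_i-1},$$
and set $\psi_i(\tau,t)=0$ for $t>\tau$. If an arm has its first success in round $t$ and finishes by round $\tau$, then its next $\tau-t$ outcomes include $n_i-1$ successes. A union bound gives
$$r_iP(C_i\le\tau)\le\sum_tP(\theta_t=i)\,\psi_i(\tau,t). \tag{11}$$

As a function of $t$, the quantity $\psi_i(\tau,t)$ is nonincreasing, sums to $\varphi_i(\tau)$, and starts at $n_i\varphi_i(\tau)/\tau$. Hence
$$\psi_i(\tau,t)\le\varphi_i(\tau)\min(1/t,\ n_i/\tau). \tag{12}$$
For any set $S$ of arms, it follows that
$$\sum_{i\in S}r_iP(C_i\le\tau)\le\sum_{t\le\tau}\max_{i\in S}\psi_i(\tau,t)\le\max_{i\in S}n_i\varphi_i(\tau). \tag{13}$$
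If the arms in $S$ have a common goal, the middle expression equals $\max_{i\in S}\varphi_i(\tau)$.

*Cells.* For $q\ge1$, *cell $q$* consists of the horizons $B^{q-1}\le\tau<B^q$. Arm $i$ is *eligible* for cell $q$ if $n_i\le N$ and $p_iB^q\le1/2$.

Suppose that $(i,\tau)$ is difficult, $n_i\le N$, and $\tau$ lies in cell $q$. Then $p_iB^{q+J}\le p_i\tau B^{J+1}\le N/B$. So the arm is eligible for every cell up to $q+J$.

Short delays cost such arms little. If $n_i\le N$, $p_iu\le1/2$, and $0\le d\le u/B$, then
$$r_ip_i^{n_i}(1-p_i)^u\binom{u-d}{n_i}\ge\frac12\left(1-\frac{n_id}u\right)\varphi_i(u)\ge\frac{\varphi_i(u)}4. \tag{14}$$
Define
$$U_q=\max_{i\text{ eligible for }q}\mathrm E\left[\varphi_i(T\wedge B^q);\ T\ge B^{q-1}\right],$$
with $U_q=0$ if no arm is eligible.

**LEMMA 6.** *The sum of $U_q$ over any set of at most $s+1$ cells is at most $8A$.*

PROOF. Discard the cells with $U_q=0$. Keep either the even or the odd cells, retaining at least half of the sum. Process the kept cells in increasing order, pulling the arm that attains $U_q$ until the end of round $B^q$. This is a timetable with at most $s+1$ segments.

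The segment for cell $q$ starts after $d\le B^{q-2}$ rounds. Let $i$ be its arm, condition on $T\ge B^{q-1}$ and on the value of $T$, and put $u=T\wedge B^q$. Suppose that arm $i$ has no success in the first $d$ rounds and exactly $n_i$ successes in rounds $d+1,\dots,u$. Then its reward is collected *during this segment*, so no reward is counted twice. By Eq. (14), the segment earns at least $U_q/4$ in expectation. □

*Blocks.* For $0\le j\le s+1$, let $c_j$ be the least integer $t\ge0$ with $P(T>t)\le e^{-jK^2}$. Then $c_0=0$ and $P(T>c_{s+1})\le\alpha$. *Block $j$* consists of the horizons $c_{j-1}<\tau\le c_j$. If it is nonempty, minimality of $c_j$ gives
$$P(T>c_{j-1})\le e^{K^2}P(T\ge c_j). \tag{15}$$

The following four cases cover all difficult pairs.

*Case 1: $n_i>N$ or $\tau>c_{s+1}$.* Every difficult pair satisfies
$$n_i\varphi_i(\tau)\le r_in_i(e/M)^{n_i}\le r_{\max}e^{-n_i}.$$
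By Eq. (13), the pairs with $n_i>N$ contribute at most $\alpha r_{\max}$, and so do those with $\tau>c_{s+1}$. By Eq. (3), the total is at most $2A$.

*Case 2: $n_i\le K$.* Fix a goal $n\le K$. Among the arms with this goal that are eligible for cell $q$, let $i(q)$ maximize $r_ip_i^n$, with ties broken by index. Omit the cells that have no such arm. By the common goal form of Eq. (13), this goal contributes at most
$$\sum_q\mathrm E\left[\varphi_{i(q)}(T);\ T\text{ in cell }q\right]. \tag{16}$$

The eligible sets shrink as $q$ grows. The cells assigned to a given arm therefore form a run of consecutive cells. If the run ends at $q$, the arm is not eligible for $q+1$, and so its mean is less than $2nB^{q+1}\le B^{q+2}/4$.

Keep every fourth run, retaining at least a quarter of Eq. (16), and list the corresponding arms in order. If a kept run starts at cell $q'$, the means of its predecessors sum to at most
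$$\sum_{q\le q'-4}B^{q+2}/4\le B^{q'-2}/2.$$
With probability at least $1/2$, its arm is delayed by at most $B^{q'-2}$ rounds. In that event Eq. (14) applies to every horizon in the run. The order thus earns at least $1/32$ of Eq. (16). Summing over $n$, this case contributes at most $32KA$.

In the remaining two cases, $K<n_i\le N$, and $\tau$ lies in block $j$ and cell $q$.

*Case 3: $B^{q+J}>c_j$.* Here $B^{q-1}\le c_j<B^{q+J}$, which leaves at most $J+1$ cells per block. By Eqs. (11) and (12), the pairs in any one of these cells contribute at most
$$U_q\sum_{t=1}^{B^q}\min\left(\frac1t,\frac N{B^{q-1}}\right)\le\bigl(1+\ln(NB)\bigr)U_q.$$
Divide the cells into $J+1$ sets of size at most $s+1$, and apply Lemma 6 to each. The total is at most
$$8(J+1)\bigl(1+\ln(NB)\bigr)A=O(A\ln M).$$

*Case 4: $B^{q+J}\le c_j$.* Since $B^{q+J}\ge B^J\tau$, $B^J\ge e^{K+1}$, and $n_i>K$,
$$\varphi_i(B^{q+J})\ge B^{Jn_i}\varphi_i(\tau)\ge e^{K^2}n_i\varphi_i(\tau).$$
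Arm $i$ is eligible for cell $q+J$, so Eq. (15) gives
$$P(T>c_{j-1})\,n_i\varphi_i(\tau)\le P(T\ge c_j)\,\varphi_i(B^{q+J})\le U_{q+J}.$$

Apply this to the pair that maximizes $n_i\varphi_i(\tau)$ among the Case 4 pairs of block $j$. By Eq. (13), all of those pairs together contribute at most a single $U_{q'}$, where $c_{j-1}<B^{q'}\le c_j$. Different blocks give different cells $q'$. By Lemma 6, the total is at most $8A$.

The easy, medium and difficult pairs each contribute $O(A\ln M)$. This proves Theorem 3. □

**REMARK 7.** *The growth rate in Theorem 2 requires a random horizon.* If $T$ is known, take $s=0$, $J=0$ and $M=B^2$. Sections 5.2 and 5.3 are unchanged. Difficult pairs with $n_i>N$ are covered by Case 1. The others lie in a single cell and are covered by the one-cell estimate in Case 3. A fixed order then loses only $O(\ln(L+2))$.

## 6. COMPUTATIONAL COMPLEXITY

The guarantee of Theorem 3 can be obtained without knowing the optimal policy. Suppose that $T\le T_0$. Every use of $A$ in the proof is witnessed by one of five candidates:

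1. An order that starts with the arm of largest reward.
2. The random order of Section 5.2, with the distributions of the $D_i$ chosen to maximize $\sum_ir_iP(D_i\le T)$ subject to Eq. (5). This is a linear program with $O(k\log(2T_0))$ variables.
3. The order given by a maximum weight disjoint family of the intervals in Section 5.3.
4. A uniformly random order from Case 2, where each goal $n\le K$ supplies four orders.
5. The timetable of Lemma 6 for the $s+1$ largest values of $U_q$.

Choosing uniformly among the candidates changes the constant by at most a factor 5. Suppose that the numbers $P(T\ge2^b)$, $v_{i,b}$ and $U_q$ are supplied with the input. Then the candidates can be constructed in time polynomial in the input length, $\log T_0$ and $\max_i\log\mu_i$.

## 7. CONCLUSIONS AND FUTURE WORK

When the horizon is random, no policy that finishes every ad it starts can have a guarantee independent of $\alpha$. The best possible dependence is $\Theta(\sqrt{\log(1/\alpha)})$, compared with order $1/\alpha$ for the modified greedy policies of [5]. Allowing $s$ switches divides the worst case loss by a factor of order $\sqrt{s+1}$, as long as $s+1\le L/\ln^2(L+2)$.

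For larger $s$, our bounds differ by a factor of at most $O(\ln(L+2))$. In particular, we have shown that a constant guarantee needs $\Omega(L)$ switches, but not that $O(L)$ switches suffice. It would also be useful to find the exact value of $\Gamma(\alpha,0)$ for moderate $\alpha$, such as $\alpha=1/2$.
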